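# Quantile Regression Neural Networks: The Diffuse Prior Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines what a Bayesian quantile regression neural network converges to when its normal priors are made diffuse. The network has $k$ logistic nodes, output weights of variance $\sigma_0^2$ and hidden weights of variance $\sigma_1^2$. The data are held fixed while $\sigma_0\to\infty$. The answer depends on $\kappa=\lim\sigma_1^2/\log\sigma_0$. Below an explicit threshold $\kappa^*$, the posterior converges to that of a polynomial quantile regression whose degree is set by the width and the number of covariates. Above the threshold, it converges to that of a sum of $k$ exponentials under an explicit improper prior. When $\kappa=\infty$, as happens for equal variances, the covariates are ignored. The last statement holds for every width. The sharp threshold is proved for every non-triangular width when there is one covariate, and for a set of widths of density one in each higher dimension.

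## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is usually given a Bayesian form through the asymmetric Laplace distribution (ALD). For a linear model, Yu and Moyeed (2001) showed that a flat prior on the coefficients gives a proper posterior. A normal prior with large variance approximates this posterior, so the exact value of the variance matters little.

Jantre, Bhattacharya and Maiti (2020) replaced the linear predictor by a logistic network with one hidden layer, obtaining the Bayesian quantile regression neural network (BQRNN). Building on Lee (2000), they studied consistency under a fixed prior variance. In practice they recommend near-diffuse normal priors, and they rely on the propriety of these priors to deal with non-identifiability. This raises a question: *which posterior does a near-diffuse prior approximate in this model?*

Flat priors are known to cause trouble for networks. Lee (2003) obtains a proper posterior by restricting the parameter space so that the hidden nodes stay away from linear dependence. Limits of network priors have also been studied as the width grows (Neal, 1996). We are not aware of earlier work that identifies the posterior of an unrestricted network of fixed width as the prior variances grow.

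The closest mathematical results belong to singular learning theory (Watanabe, 2009), which finds the exponent of the marginal likelihood for compactly supported priors and large samples. For networks with analytic activation, Aoyagi (2009) found this exponent for one input. Aoyagi (2013) and Kurumadani (2026) give upper bounds for several inputs. The number $\lambda$ below is twice the value given by their counting rule, and we do not claim it as new. Our question requires a limit law on a finite design. When $\sigma_1$ grows, that law is produced by weights that leave every compact set.

In this article, we show that there are three different limits and locate the transitions between them. None of the three is a logistic network with active nodes. The constant limit is an instance of the paradox of Lindley (1957) and Bartlett (1957). The polynomial limit resembles the flat limit of Gaussian processes (Barthelmé et al., 2023). There the length scale is sent to infinity by the user, while here the posterior itself drives the slopes to zero. One of our estimates concerns moments of polynomial sublevel sets. It is related to Tarry's problem (Arkhipov, Chubarikov and Karatsuba, 1979), and it borrows from Basu et al. (2021) the idea that a few thick pieces of a sublevel set constrain the polynomial.

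Section 2 sets up the likelihood and the notion of convergence. Section 3 gives the model, the results and an outline of the argument. Section 4 contains examples, and Section 5 concludes. Lemmas and proofs are in the Appendix.

## 2. Bayesian Quantile Regression with Diffuse Priors

Let $(X_1,y_1),\dots,(X_n,y_n)$ be the data. Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For a quantile function $\mu$ and a scale $\sigma$, the ALD likelihood is proportional to $\sigma^{-n}\exp\{-\sum_i\rho_\tau(y_i-\mu(X_i))/\sigma\}$. The scale may be fixed, or it may have an independent inverse gamma prior $\mathrm{IG}(a_\sigma/2,b_\sigma/2)$. The likelihood of $\mu$ is then, respectively,

$$\mathcal L(\mu)=\exp\Big\{-\sigma^{-1}\sum_i\rho_\tau(y_i-\mu(X_i))\Big\}\quad\text{or}\quad \mathcal L(\mu)=\Big\{\frac{b_\sigma}2+\sum_i\rho_\tau(y_i-\mu(X_i))\Big\}^{-n-a_\sigma/2}. \tag{2.1}$$

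We regard $\mu$ as an element of $C(\mathcal X)$ with the uniform norm, where the compact set $\mathcal X$ contains the design. Write $\|\mu\|^2=\sum_i\mu(X_i)^2$, and let $k$ be the number of hidden nodes. The following notion adapts the $q$-vague convergence of Bioche and Druilhet (2016).

**Definition 1.** A *test function* is a continuous $g:C(\mathcal X)\to\mathbb R$ with $|g(\mu)|\le C(1+\|\mu\|)^{-k-2}$. A sequence of priors $\pi$ *converges up to normalization* to a nonzero measure $\Lambda$ if there are constants $c_\pi>0$ such that every test function is $\Lambda$-integrable and $c_\pi\int g\,d\pi\to\int g\,d\Lambda$.

## 3. Bayesian Quantile Regression Neural Network

### 3.1 Model

With $\psi(y)=1/(1+e^{-y})$, the conditional quantile function is

$$\mu(x)=\beta_0+\sum_{j=1}^k\beta_j\,\psi(b_j+w_j\cdot x),\qquad x\in\mathbb R^p. \tag{3.1}$$

The $\beta_j$ are $N(0,\sigma_0^2)$ and the nodes $\gamma_j=(b_j,w_j)$ are $N(0,\sigma_1^2I_{p+1})$, all independently. Let $\pi$ be the induced prior on $\mu$. We take centered covariates, independent and uniform on $[-1,1]^p$, and write $\mathcal H$ for their convex hull. Nothing is assumed about the responses.

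The data, $k$ and $p$ are fixed. We let $\sigma_0\to\infty$, with $\sigma_1$ either fixed or tending to infinity, in such a way that

$$\sigma_1^2/\log\sigma_0\ \longrightarrow\ \kappa\in[0,\infty]. \tag{3.2}$$

### 3.2 Candidate Limits

For an integer $q\ge1$ put

$$K=\binom{q+p-1}{p+1},\qquad N=\binom{q+p-1}{p},\qquad d=\binom{q+p-1}{p-1}.$$

There are $N$ monomials of degree less than $q$, and $d$ monomials of degree $q$. Moreover,

$$\sum_{|\alpha|<q}\alpha_i=K,\qquad \sum_{|\alpha|=q}\alpha_i=N=\frac{qd}p\qquad(i=1,\dots,p). \tag{3.3}$$

Each $k$ can be written uniquely as $k=K+\theta N$ with $q\ge1$ and $0<\theta\le1$. This defines $q$ and $\theta$. Set

$$\lambda=N-1+\theta d,\qquad \kappa^*=k/\lambda. \tag{3.4}$$

**Definition 2.** For $p=1$, the width $k$ is *admissible* if $\theta<1$, that is, if $k$ is not a triangular number. For $p\ge2$, it is admissible if $\min(\theta,1-\theta)>2p^2(p+1)/(q+p)$.

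The admissible widths have density one for every $p$.

**Definition 3.** A *polynomial prior* is a nonzero, locally finite measure on polynomials of degree at most $q$ of the following product form. The coefficients of degree less than $q$ carry Lebesgue measure. The coefficients of degree $q$ carry a symmetric measure $\Lambda_q$ with $\Lambda_q(tE)=t^{\theta d}\Lambda_q(E)$ for all $t>0$.

Such a $\Lambda_q$ has no atom at zero, so the degree is exactly $q$. For $p=1$ the polynomial prior is unique up to a constant:

$$\mu(x)=c_0+c_1x+\dots+c_qx^q,\qquad |c_q|^{\theta-1}\,dc_0\cdots dc_q. \tag{3.5}$$

**Definition 4.** For $1<\kappa<\infty$, the *exponential prior* is given by

$$\mu(x)=\bar\beta_0+\sum_{j=1}^k\bar\beta_je^{w_j\cdot x},\qquad \chi(\operatorname{sign}\bar\beta_1,\dots,\operatorname{sign}\bar\beta_k)\ d\bar\beta_0\prod_{j=1}^k|\bar\beta_j|^{1/\kappa-1}\,d\bar\beta_j\,dw_j. \tag{3.6}$$

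With $Z_j$ independent standard normals, the weight of a sign pattern $\varsigma$ is the finite positive number

$$\chi(\varsigma)=\sum_{J\subset\{1,\dots,k\}}\mathbb E\Big[\exp\Big\{-\tfrac12\Big(\sum_{j\in J}\varsigma_j|Z_j|\Big)^2\Big\}\prod_{j=1}^k|Z_j|^{-1/\kappa}\Big].$$

### 3.3 Limit of the Posterior

Our main result is the following.

**Theorem 1.** *For almost every sequence of covariates there is an $n_0$ with the following property. For all $n\ge n_0$, all responses and all $\tau$, the posterior law of $\mu$ converges weakly under (3.2) to the probability measure proportional to $\mathcal L\,d\Lambda$, in each of these cases.*

*(a) If $k$ is admissible and $0\le\kappa<\kappa^*$, then $\Lambda$ is a polynomial prior. It depends only on $k$ and $p$, and on $\sigma_1$ if that is fixed. For $p=1$ it is (3.5).*

*(b) If $k$ is admissible and $\kappa^*<\kappa<\infty$, then $\Lambda$ is the exponential prior (3.6). The same holds for every $k$ if $k<\kappa<\infty$.*

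*(c) If $\kappa=\infty$, then for every $k$, $\Lambda$ is Lebesgue measure on the constant functions.*

*Here $\mathcal X=[-1,1]^p$ in (a) and (b), and $\mathcal X=\mathcal H$ in (c).*

Theorem 1 rests on a statement about the prior alone.

**Theorem 2.** *In each case of Theorem 1, $\pi$ converges up to normalization to $\Lambda$.*

The estimator of Jantre et al. (2020) is the $\tau$-quantile $\hat\mu_n(x)$ of the posterior predictive distribution. It has the same three limits.

**Corollary 3.** *In each case and for every $x\in\mathcal X$, $\hat\mu_n(x)$ converges to the posterior predictive $\tau$-quantile under the prior $\Lambda$.*

The proofs are in Appendix B. The next two paragraphs give an informal outline.

Write $s=\sigma_0$. A direction of function space with prior standard deviation $t\gg1$ multiplies the marginal likelihood by about $1/t$. Nearly dependent nodes are therefore favored. If all slopes have size $h$, the monomial $x^\alpha$ has standard deviation $sh^{|\alpha|}$. Apart from the intercept, such configurations have weight

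$$h^{kp}\prod_{\alpha\ne0}\min\{1,(sh^{|\alpha|})^{-1}\}.$$

This is largest at $h=s^{-1/q}$, where it equals $s^{-\lambda}$. At that scale, the terms of degree below $q$ are diffuse and the terms of degree above $q$ vanish.

A node can also saturate. A bias $b$ reduces its effective output scale from $s$ to $se^{-|b|}$, at a prior cost of $e^{-b^2/2\sigma_1^2}$. The best trade-off is $|b|\approx\sigma_1^2/\kappa^*$, as long as this is smaller than $\log s$. For $\kappa>\kappa^*$ the biases stop at $|b|=\log s+O(1)$, where only the exponential tail of $\psi$ is visible. For $\kappa=\infty$ they overshoot and the nodes disappear.

To prove that all other configurations are negligible, Lemma 1 writes the weight of a set of nodes as an $L^k$ norm. It then suffices to bound configurations in which all nodes share a bias and lie close together. Lemmas 2–5 give these bounds, and Lemma 6 identifies the polynomial limit.

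## 4. Examples

For one covariate, $q$ is the least integer with $q(q+1)/2\ge k$. The constants are as follows.

| Nodes $k$ | Network parameters | Degree $q$ | $\theta$ | Threshold $\kappa^*$ |
|---|---|---|---|---|
| 2 | 7 | 2 | 1/2 | 4/3 |
| 4 | 13 | 3 | 1/3 | 12/7 |
| 5 | 16 | 3 | 2/3 | 15/8 |
| 8 | 25 | 4 | 1/2 | 16/7 |
| 50 | 151 | 10 | 1/2 | 100/19 |

Take four nodes, keep $\sigma_1$ fixed and let $\sigma_0\to\infty$. The network becomes a cubic quantile regression with prior density $|c_3|^{-2/3}$. This happens even if the responses were generated by a single logistic node.

Jantre et al. (2020) use $k=4$ and $\sigma_0^2=\sigma_1^2=100$. Increasing this common variance gives $\kappa=\infty$, so the limit is a model with an intercept only. The proof of (c) needs only $n\ge k+2$ and a design not contained in a hyperplane. It therefore applies to their uncentered simulation design. The theorem describes the limit, and does not say that a variance of 100 is already close to it.

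## 5. Conclusion

A near-diffuse prior for the BQRNN does not approximate a single reference posterior. At admissible widths, the ratio $\sigma_1^2/\log\sigma_0$ selects among polynomials, exponential sums and constants, whatever the responses are. Raising the prior variances is therefore a modeling choice.

Several cases remain open. We have not treated the critical value $\kappa=\kappa^*$, or inadmissible widths with $\kappa\le k$. For $p\ge2$ the latter include all small widths, and we have not optimized the constant in Definition 2. The proof gives no explicit $n_0$ and no rate of convergence.

## Appendix A. Lemmas for the Diffuse Limit

Write $s=\sigma_0$, $\ell=\log s$, and $\beta_j=sZ_j$ for $j\ge1$. Let $\varphi$ be the standard normal density. Put $\psi_\gamma(x)=\psi(b+w\cdot x)$, $t_b=se^{-|b|}$ and $\|f\|_\circ=\min_{c\in\mathbb R}\|f-c\|$. Define

$$f=s\sum_{j=1}^kZ_j\psi_{\gamma_j},\qquad W(\gamma_1,\dots,\gamma_k)=\mathbb E_Z\,e^{-\|f\|_\circ^2/2}.$$

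Positive constants $C,c$ may depend on $k$, $p$, the design, the test function, $\kappa$ and a lower bound for $\sigma_1$. They do not depend on $s$ or on the nodes.

For $m\ge1$, induction and Rolle's theorem show that $\psi^{(m)}$ is a polynomial of degree $m+1$ in $\psi$ with $m+1$ simple roots in $[0,1]$. Hence $\psi^{(m)}$ has finitely many real zeros, all simple, and $\psi'$ has none. Also $e^{|b|}\psi^{(m)}(b)$ tends to $1$ as $b\to-\infty$ and to $(-1)^{m+1}$ as $b\to\infty$.

**Lemma 1.** *The following hold for every $k$.*

*(i) $\mathbb E_\beta\,e^{-\|\mu\|^2/2}\le W/s$.*

*(ii) Suppose that finitely many linear forms $M_\alpha=\sum_jm_{\alpha j}Z_j$ satisfy $\sum_\alpha M_\alpha^2\le A^2(\|f\|_\circ^2+|Z|^2)$ for all $Z$, where $A\ge1$. Then, with $c_\alpha$ independent standard normals,*

$$W\le(2A)^k\,\mathbb E\prod_j\exp\Big\{-\tfrac12\Big(\sum_\alpha c_\alpha m_{\alpha j}\Big)^2\Big\}.$$

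*(iii) For a measure $\omega$ on nodes, put $[\omega]=(\int W\,d\omega^{\otimes k})^{1/k}$. Then $[\,\cdot\,]$ satisfies the triangle inequality for sums and integrals of measures. Configurations with at least one node in a set $E$ contribute at most $k[\omega|_E][\omega]^{k-1}$ to $\int W\,d\omega^{\otimes k}$.*

*(iv) Let $S(\gamma)=\min_{x\in\mathcal H}|b+w\cdot x|$. If $\mathcal H$ has nonempty interior and $0<\zeta_0\le1/k$, then*

$$[\omega]\le C\int\min(1,|w|)^{-\zeta_0}\,e^{-\zeta_0(\ell-S(\gamma))_+}\,\omega(d\gamma).$$

*Proof.* Part (i) follows by integrating over $\beta_0$.

For (ii), recall that $\mathbb Ee^{-Z^TQZ/2}=\det(I+Q)^{-1/2}$ for $Q\succeq0$. Monotonicity of the determinant gives $W\le(2A)^k\mathbb E\exp(-\frac12\sum M_\alpha^2)$. Now write $e^{-M_\alpha^2/2}=\mathbb Ee^{ic_\alpha M_\alpha}$ and integrate over $Z$.

The same Fourier identity, with $\xi$ standard normal on the hyperplane $\sum_i\xi_i=0$ in $\mathbb R^n$, gives

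$$[\omega]^k=\mathbb E_\xi\Big(\int\exp\Big\{-\frac{s^2}2\Big(\sum_i\xi_i\psi_\gamma(X_i)\Big)^2\Big\}\,\omega(d\gamma)\Big)^k.$$

Part (iii) follows from the inequalities of Minkowski and Hölder.

For (iv), the bound $\det(I+Q)\ge1+Q_{jj}$ gives $W\le\prod_j(1+s^2\|\psi_{\gamma_j}\|_\circ^2)^{-1/(2k)}$. The numbers $b+w\cdot X_i$ span an interval of length at least $c|w|$ at distance $S(\gamma)$ from zero. Since $\psi'(y)\ge e^{-|y|}/4$, we have $\|\psi_\gamma\|_\circ\ge c\min(1,|w|)e^{-S(\gamma)}$. ∎

In Lemmas 2, 4, 5 and 6, $k$ is admissible. Let $d_m$ be the number of monomials of degree $m$. Then

$$q>p,\qquad \sum_{m=2}^qd_m\le k-1,\qquad \zeta:=\lambda/k=1/\kappa^*<1. \tag{A.1}$$

For $p=1$ this follows from $2\le q\le k$. For $p\ge2$, admissibility gives $q+p>4p^2(p+1)$. Hence $K/(N+d)=q(q-1)/\{(p+1)(q+p)\}\ge1$, and $k>N+d$.

Let $P(u)=\sum_{|\alpha|\le q}c_\alpha u^\alpha$, and define

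$$\nu(dP)=\exp\Big(-\tfrac12\sum_{|\alpha|=q}c_\alpha^2\Big)\prod_\alpha dc_\alpha,\qquad V(P)=\int_{\mathbb R^p}e^{-P(u)^2/2}\,du.$$

Let $\nu_0$ be the analogous measure on polynomials without constant term. The measure $\nu$ is invariant under $P\mapsto P(\cdot+z)$, because this map is unipotent and fixes the top coefficients. Put $\lambda(r)=N-1+p(r-K)/q$, so that $\lambda(k)=\lambda$.

**Lemma 2.** *For all real $r$ near $k$, $V\in L^r(\nu_0)$. If $P$ has independent $N(0,t^2)$ coefficients and no constant term, then*

$$\mathbb E\,V(P)^r\le Ct^{-\lambda(r)}. \tag{A.2}$$

*If $P$ also has an independent $N(0,t^2)$ constant term, then*

$$\mathbb E\Big(\int_{|u|\le1}e^{-P(u)^2/2}\,du\Big)^{k+1}\le Ct^{-\lambda-1}. \tag{A.3}$$

*Proof.* **Step 1: reduction.** Write $|\cdot|$ for Lebesgue measure, and let

$$J_r(y)=\int I(|P(0)|<y)\,\big|\{|P|<y\}\big|^r\,d\nu.$$

The substitution $P(u)=y\tilde P(y^{-1/q}u)$ gives $J_r(y)=y^{\lambda(r)+1}J_r(1)$. Suppose that $J_r(1)<\infty$ for $r$ near $k$.

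Adding to $P$ a constant in $(-1,1)$ shows that $\int|\{|P|<y\}|^r\,d\nu_0\le J_r(y+1)$. Since $V=\int_0^\infty ye^{-y^2/2}|\{|P|<y\}|\,dy$, Minkowski's inequality gives $V\in L^r(\nu_0)$. Bounding a product of $k+1$ factors $e^{-P(u_j)^2/2}$, with $u_0=0$, by its smallest factor gives

$$\int e^{-P(0)^2/2}V^k\,d\nu\le\int_0^\infty ye^{-y^2/2}J_k(y)\,dy<\infty.$$

For (A.2) and (A.3), bound the density of each coefficient of degree less than $q$ by $1/t$. In (A.3), translate one of the $k+1$ variables to the origin and let the others range over $\mathbb R^p$. The substitution $P(u)=\tilde P(t^{1/q}u)$ and (3.3) then give both bounds.

It remains to show that $J_r(1)<\infty$. Put $A_P=\{|P|<1\}$. For $|u|\ge1$, the polynomials in a given bounded set with $|P(u)|<1$ have measure $O(|u|^{-q})$. As $q>p$, we have $|A_P|<\infty$ for almost every $P$. Fix such a $P$ with $A=A_P$ nonempty. The constants below do not depend on $P$.

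**Step 2: a regular piece of $A$.** For $E\subset\mathbb R^j$ and $m\in\mathbb Z$, let $E[m]$ be the union of the maximal segments in $E$ that are parallel to the $j$th axis and have length in $[2^m,2^{m+1})$. For a label $\epsilon\in\mathbb Z^p$, put $\delta_j=2^{\epsilon_j}$ and $\Delta=\prod_j\delta_j$. Define

$$T_p=A[\epsilon_p],\qquad T_j=(\operatorname{pr}T_{j+1})[\epsilon_j],\qquad A_\epsilon=\{u:(u_1,\dots,u_j)\in T_j\text{ for all }j\},$$

where $\operatorname{pr}$ deletes the last coordinate.

By the Tarski–Seidenberg theorem, these sets are semialgebraic with complexity bounded in terms of $p$ and $q$. A nonempty fiber of $T_j$ in the $j$th direction therefore consists of at most $C$ intervals, each of length in $[\delta_j,2\delta_j)$. Every point of $T_j$ carries a nonempty fiber of $T_{j+1}$. Hence $\Delta\le|A_\epsilon|\le C\Delta$ whenever $A_\epsilon$ is nonempty.

The sets $A_\epsilon$ cover almost all of $A$. Indeed, at each stage the segments of length zero form a null set. So do those of infinite length, because $A$ and each $\operatorname{pr}T_{j+1}$ have finite measure.

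Carry out this construction for each of the $p$ cyclic orderings of the coordinates. Almost every point of $A$ receives $p$ labels. For a class of points with the same $p$ labels, let $L-1$ be the largest absolute value of their entries. The sum of $L^{-p^2-1}$ over all classes is bounded, so some class has measure at least $cL^{-p^2-1}|A|$.

Every coordinate comes first in one ordering, so this class is covered by $C$ cubes of side $2^L$. Let $B$ be its largest intersection with one of these cubes. From now on, use an ordering in which its label has $\|\epsilon\|_\infty=L-1$. Then

$$B\subset A_\epsilon,\qquad |B|\ge cL^{-C}\Delta,\qquad |A|\le CL^C\Delta. \tag{A.4}$$

**Step 3: well-spread points.** Order monomials lexicographically, with the last variable most significant. Let $R$ have degree at most $q$ and leading term $au^\alpha$. We claim that for $0<y\le1$,

$$\big|\{u\in A_\epsilon:|R(u)|<y^q|a|\delta^\alpha\}\big|\le Cy\Delta. \tag{A.5}$$

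Put $R_p=R$, and let $R_{j-1}$ be the leading coefficient of $R_j$ as a polynomial in $u_j$. Then $|R_j|\ge|R_{j-1}|(y\delta_j)^{\alpha_j}$, unless $u_j$ is within $y\delta_j$ of the real part of one of at most $q$ roots. Fubini's theorem and the fiber bounds give (A.5).

Let $\mathcal I=\{|\alpha|<q\}\cup\{|\alpha|=q,\ \alpha\cdot\epsilon>0\}$ and $\mathcal I_l=\{\alpha':(\alpha',l)\in\mathcal I\}$. A prime denotes the first $p-1$ coordinates. Each $\mathcal I_l$ has at most $d$ elements. For points $z_1,\dots,z_d\in\mathbb R^p$ put

$$D_l=\det\big((z_i')^{\alpha'}\big)_{i\le|\mathcal I_l|,\ \alpha'\in\mathcal I_l}.$$

The set $\mathcal I_l$ is closed under decreasing a coordinate, so $D_l$ is unchanged by a common translation of the points. Call the tuple *good* for $P$ if, for all $i$ and $l$,

$$\|z_i-z_1\|_\infty\le2^L,\qquad |D_l|\ge cL^{-C}\prod_{\alpha'\in\mathcal I_l}(\delta')^{\alpha'},\qquad |\partial_p^lP(z_i)|\le C\delta_p^{-l}. \tag{A.6}$$

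For points of $B$ the first condition is clear. The third follows from Markov's inequality for polynomials, since each such point lies on a segment of length $\delta_p$ in the $p$th direction on which $|P|<1$.

For the second, order the columns increasingly and choose the points one at a time. The $i$th leading minor is a polynomial in $z_i$ whose leading coefficient is the previous minor. Apply (A.5) with $y=cL^{-C}$, for all $l$ at once. At most half of $B$ is excluded at each step. The good tuples thus have measure at least $(|B|/2)^d\ge cL^{-C}\Delta^d$.

**Step 4: counting polynomials.** Fix a tuple satisfying the second condition of (A.6), and fix the coefficients outside $\mathcal I$. The affine map

$$(c_\alpha)_{\alpha\in\mathcal I}\mapsto\big(\partial_p^lP(z_i)\big)_{l,\ i\le|\mathcal I_l|}$$

is block triangular, with determinant a constant times $\prod_lD_l$. The remaining coefficients have Gaussian weight. So the polynomials satisfying the third condition have $\nu$-measure at most $CL^C\prod_{\alpha\in\mathcal I}\delta^{-\alpha}$.

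By Steps 2 and 3, $J_r(1)$ is at most the sum, over orderings and labels, of

$$CL^C\Delta^{r-d}\iint I\big(0\in A_P,\ |A_P|\le CL^C\Delta,\ z\text{ good for }P\big)\,dz\,d\nu.$$

Translate $P$ and the points so that $z_1$ moves to the origin. The condition $0\in A_P$ becomes $-z_1\in A_P$, and integration over $z_1$ gives a factor of at most $CL^C\Delta$. The other points range over a set of measure at most $C2^{pL(d-1)}$. Since $\Delta^{-1}\le2^{pL}$, the term is at most

$$CL^C\,2^{2p(d-1)L}\,\Delta^r\prod_{\alpha\in\mathcal I}\delta^{-\alpha}.$$

Write $r=K+\theta_rN$. By (3.3),

$$\log_2\Big(\Delta^r\prod_{\alpha\in\mathcal I}\delta^{-\alpha}\Big)=\sum_{|\alpha|=q}\{\theta_r\,\alpha\cdot\epsilon-(\alpha\cdot\epsilon)_+\}\le-\min(\theta_r,1-\theta_r)\sum_{|\alpha|=q}|\alpha\cdot\epsilon|.$$

The second moments of a uniformly chosen multi-index of degree $q$ give

$$\frac1d\sum_{|\alpha|=q}(\alpha\cdot\epsilon)^2=\frac{q(q+p)\sum_i\epsilon_i^2+q(q-1)(\sum_i\epsilon_i)^2}{p(p+1)}.$$

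As $|\alpha\cdot\epsilon|\le q\|\epsilon\|_\infty$, it follows that $\sum_{|\alpha|=q}|\alpha\cdot\epsilon|\ge d(q+p)(L-1)/\{p(p+1)\}$. The sum over labels therefore converges if

$$\min(\theta_r,1-\theta_r)\,d(q+p)>2p^2(p+1)(d-1).$$

This holds for $r$ near $k$ by admissibility. When $p=1$, we have $d=1$ and the right side is zero. ∎

**Lemma 3.** *For each $D$ there is $C_1=C_1(D,p)$ with the following property. Fix $0<\delta\le1/2$. Almost surely, for all large $n$, every function*

$$G(x)=\sum_{l=0}^DR_l(x)\,e^{l\,w\cdot(x-x_0)},\qquad \deg R_l\le D,\quad |x_0|\le\tfrac12,$$

*satisfies*

$$\max_{X_i\in x_0+[0,\delta]^p}|G(X_i)|\ge c\,\min(1,|w|)^{C_1}e^{-C_1\delta|w|}\max_l|R_l|.$$

*Here $|R_l|$ is the largest absolute coefficient, and $c=c(D,p,\delta)$.*

*Proof.* We first show that for $x_0=0$ and $\delta=1$, the stated lower bound for $|G|$ holds on a subset of $[0,1]^p$ of measure at least $1/4$. By compactness, a polynomial $R$ of bounded degree satisfies $|R(x)|\ge c|R|$ on half of the unit cube.

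Let $p=1$ and $w\neq0$. Then $G(x)=H(wx)$, where $H$ belongs to the fixed space spanned by $y^je^{ly}$, $0\le j,l\le D$. Translations act on this space as a one-parameter linear group. Hence every translate of $H$ by at most $|w|$ has norm at least $ce^{-C|w|}\max_l|R_l|$.

This space consists of the solutions of a linear differential equation of order $m=(D+1)^2$. The norm of the Taylor polynomial of degree $m-1$ is therefore an equivalent norm. By Taylor's theorem, for $h\le h_0$, an element of norm one is at least $ch^{m-1}$ in absolute value on half of $[0,h]$. Cut the interval between $0$ and $w$ into equal pieces of length between $\min(|w|,h_0/2)$ and $h_0$. This gives the bound on half of $[0,1]$.

For $p>1$, apply this in a coordinate where $|w_i|$ is largest. For half of the values of the other coordinates, the resulting one-variable coefficients have size at least $ce^{-C|w|}\max_l|R_l|$.

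Rescaling gives the bound of the lemma on a subset of $x_0+[0,\delta]^p$ of measure at least $\delta^p/4$. The sets $\{x\in x_0+[0,\delta]^p:|G(x)|\ge y\}$ form a definable family in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure have finite Vapnik–Chervonenkis dimension (Laskowski, 1992). By the uniform law of large numbers, almost surely, for all large $n$, every such set of measure at least $\delta^p/4$ contains a design point. ∎

Given $\eta>0$, call a node *inner* if $t_b\ge1$ and $|w|\le t_b^{-\eta}$, and *outer* otherwise.

**Lemma 4.** *There are $\eta>0$ and $\zeta'>\zeta$ such that the following holds almost surely for all large $n$. Let $\omega_{b,z}$ be Lebesgue measure in $w$ on the outer nodes with bias $b$ and $|w-z|\le1$. Then $[\omega_{b,z}]\le C\Phi(b,z)$, where*

$$\Phi(b,z)=\begin{cases}\min\{1,\ (t_be^{|z|/4})^{-\zeta'}\},&|z|\le2|b|,\\[2pt] \min\{1,\ s^{-\zeta'}e^{\zeta|z|/4}\},&|z|>2|b|.\end{cases}$$

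*Proof.* Put $T=s\exp\{-(|b|-|z|/2)_+\}$. Since $[\omega_{b,z}]\le C$, it suffices to prove that $[\omega_{b,z}]\le Ce^{\zeta|z|/4}T^{-\zeta'}$ when $T\ge3$. In that case every node in question has $\min(1,|w|)\ge T^{-\eta}$. Indeed, $|w|\ge1$ if $|z|>2$, and $1\le t_b\le T$ otherwise.

Replacing $\gamma$ by $-\gamma$ leaves $W$ unchanged, so assume $b\le0$. Choose $|x_0|\le1/2$ with $b+z\cdot x_0=-(|b|-|z|/2)_+$. Let $\eta_1>0$, and take an integer $D\ge\max(q,1/\eta_1)$. Split the slopes into at most $CT^{p\eta_1}$ pieces of diameter at most $T^{-\eta_1}$.

Fix one piece and a point $w_0$ in it, and let all $k$ slopes lie in this piece. Write

$$w_j=w_0+v_j,\qquad M_\alpha=\sum_jZ_jv_j^\alpha,\qquad y=b+w_0\cdot x.$$

Below, $C_2$ denotes constants depending only on $D$ and $p$. Since $|\psi^{(m)}(y)|\le Ce^y$, Taylor's theorem gives, on $x_0+[0,\delta]^p$ and for every constant $c_0$,

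$$c_0+f(x)=c_0+s\sum_{|\alpha|\le D}M_\alpha\frac{x^\alpha}{\alpha!}\psi^{(|\alpha|)}(y)+O(e^{C_2\delta|z|}|Z|).$$

Multiply the main part by $(1+e^y)^{D+1}$, which is at most $Ce^{C_2\delta|z|}$ on this cube. For $0\le m\le D$, the function $(1+e^y)^{D+1}\psi^{(m)}(y)$ is a polynomial in $e^y$ with constant term $0$ and linear coefficient $1$. We obtain a function as in Lemma 3, of order $D+1$, with

$$R_0=c_0,\qquad R_1=e^{b+w_0\cdot x_0}\Big\{(D+1)c_0+s\sum_{|\alpha|\le D}M_\alpha x^\alpha/\alpha!\Big\}.$$

Here $b+w_0\cdot x_0\le1/2$, and $se^{b+w_0\cdot x_0}$ is comparable to $T$. Thus $\max_l|R_l|\ge cT\max_\alpha|M_\alpha|$. Lemma 3 gives

$$T^{1-C_1\eta}\max_{|\alpha|\le q}|M_\alpha|\le Ce^{C_2\delta|z|}(\|f\|_\circ+|Z|).$$

Apply Lemma 1(ii), then Hölder's inequality and (A.3) with $t=T^{1-C_1\eta}$. Summing over the pieces by Lemma 1(iii), we find

$$[\omega_{b,z}]\le Ce^{C_2\delta|z|}T^{-\zeta'},\qquad \zeta'=(1-C_1\eta)\frac{\lambda+1}{k+1}-p\eta_1.$$

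By (A.1), $(\lambda+1)/(k+1)>\zeta$. Choose $\eta_1$, then $D$, then $\eta$, so that $\zeta'>\zeta$. Finally choose $\delta$ with $C_2\delta\le\zeta/4$. ∎

Fix this $\eta$ and an integer $Q\ge\max(q,1/\eta)$. Almost surely, for large $n$, $\|\cdot\|$ is a norm on polynomials of degree at most $Q$. We assume this from now on.

For $a=(a_1,\dots,a_q)$, let $a\circ P$ be obtained from $P$ by multiplying its part of degree $m$ by $a_m$. Put

$$h(b)=\prod_{m=1}^q\big|e^{|b|}\psi^{(m)}(b)\big|^{-d_m/(k-1/2)}.$$

By (A.1) and the properties of $\psi^{(m)}$, the function $h$ is locally integrable and is bounded outside a compact set.

**Lemma 5.** *For biases with all $t_{b_j}\ge1$, the integral over inner slopes satisfies*

$$\int W\,dw_1\cdots dw_k\le C\exp\Big\{-c\max_{i,j}\big||b_i|-|b_j|\big|\Big\}\prod_jh(b_j)\,t_{b_j}^{-\zeta}.$$

*Proof.* Expand $f$ in $x$ to degree $Q$. The remainder is at most $C\sum_j|Z_j|t_{b_j}|w_j|^{Q+1}\le C|Z|$. The nonconstant Taylor coefficients are therefore bounded by $C(\|f\|_\circ+|Z|)$. Lemma 1(ii) gives

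$$W\le C\,\mathbb E\prod_j\exp\{-\tfrac12(A_j\circ P)(w_j)^2\},\qquad A_j=\big(s\psi^{(m)}(b_j)\big)_{m=1}^q, \tag{A.7}$$

where $P$ has standard normal coefficients and no constant term.

The density of $A_j\circ P$ is at most $C\prod_m|e^{|b_j|}\psi^{(m)}(b_j)|^{-d_m}$ times that of independent $N(0,Ct_{b_j}^2)$ coefficients. Let $r_j\ge k-1/2$ be near $k$, with $\sum_j1/r_j=1$. Hölder's inequality and (A.2) bound the integral by $C\prod_jh(b_j)t_{b_j}^{-\lambda(r_j)/r_j}$. Now

$$\frac{\lambda(r)}r=\zeta+\lambda_0\Big(\frac1r-\frac1k\Big),\qquad \lambda_0=\lambda-\frac{kp}q=\sum_{1\le|\alpha|<q}\Big(1-\frac{|\alpha|}q\Big)>0.$$

Take $1/r_j=1/k+c$ for the largest $t_{b_j}$, take $1/r_j=1/k-c$ for the smallest, and take $r_j=k$ otherwise. ∎

Let $g$ be continuous with $|g|\le Ce^{-\|\mu\|^2/2}$. For a vector $\mathbf b$ of biases, define

$$H_s(\mathbf b)=s\int_{\text{inner}}\mathbb E_\beta\,g(\mu)\prod_je^{-|w_j|^2/2\sigma_1^2}\,dw_j.$$

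By Lemma 1(i), $|H_s|$ obeys the bound of Lemma 5.

**Lemma 6.** *Let $\mathbf b$ and $t$ vary with $s$, with $t\to\infty$ and each $t_{b_j}/t$ bounded away from $0$ and $\infty$. Suppose that*

$$\psi(b_j)\to a_{0j},\qquad a^s_{mj}:=(s/t)\psi^{(m)}(b_j)\to a_{mj}\ne0\quad(1\le m\le q).$$

*Then $t^\lambda H_s(\mathbf b)\to\int g\,d\Lambda_a$, where $\Lambda_a$ is a polynomial prior depending only on the array $a$.*

*Proof.* Substitute $w_j=t^{-1/q}u_j$. Each fixed $u=(u_1,\dots,u_k)$ eventually gives inner nodes, and the Gaussian factors in $H_s$ tend to one. We must therefore integrate $st^{\lambda_0}\mathbb E_\beta g$ over $u$. By (A.7), on the inner region this is bounded in absolute value by $CU(a^s,u)$, where

$$U(a,u)=\int\prod_j\exp\{-\tfrac12(a_j\circ P)(u_j)^2\}\,\nu_0(dP),\qquad a_j=(a_{mj})_{m=1}^q.$$

We have $\int U(a,u)\,du=\int\prod_jV(a_j\circ P)\,d\nu_0$, and this is finite and continuous at $a$. To see why, note that for arrays near $a$, the image of $\nu_0$ under $P\mapsto a_j\circ P$ is dominated by a multiple of a version of $\nu_0$ with a wider Gaussian factor. By Lemma 2 and a dilation of $u$, $V$ lies in $L^k$ of that measure. Approximating $V$ by continuous functions of compact support shows that $a_j\mapsto V(a_j\circ\cdot)$ is continuous into $L^k(\nu_0)$. Hölder's inequality gives the claim.

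Put $M_\alpha=\sum_jZ_ja_{|\alpha|j}u_j^\alpha$ and $M_<=(M_\alpha)_{1\le|\alpha|<q}$. The Gaussian integral $U(a,u)$ is finite exactly when $M_<$ is nondegenerate, which thus holds for almost every $u$. Fix such a $u$, and let $F(u)$ be the density of $M_<$ at zero. Then $U(a^s,u)\to U(a,u)$. With $M^s_\alpha$ defined from $a^s$, we have, uniformly in $x$,

$$\mu(x)=\sum_{|\alpha|<q}c_\alpha\frac{x^\alpha}{\alpha!}+\sum_{|\alpha|=q}M^s_\alpha\frac{x^\alpha}{\alpha!}+O(t^{-1/q}|Z|).$$

Here $c_0=\beta_0+s\sum_jZ_j\psi(b_j)$, and $c_\alpha=t^{1-|\alpha|/q}M^s_\alpha$ for $1\le|\alpha|<q$.

Use the $c_\alpha$ as integration variables in place of $\beta_0$ and $N-1$ suitably chosen $Z_j$. The Jacobian supplies the factor $s^{-1}t^{-\lambda_0}$. Since $|c_\alpha|\le C(\|\mu\|+|Z|)$, the integrand has a Gaussian majorant. Dominated convergence gives

$$st^{\lambda_0}\mathbb E_\beta g\to F(u)\int_{\mathbb R^N}\mathbb E\Big[\varphi\Big(\sum_ja_{0j}Z_j\Big)\,g\Big(\sum_{|\alpha|<q}c_\alpha\frac{x^\alpha}{\alpha!}+\sum_{|\alpha|=q}M_\alpha\frac{x^\alpha}{\alpha!}\Big)\,\Big|\,M_<=0\Big]dc.$$

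The majorants $U(a^s,\cdot)$ converge almost everywhere and their integrals converge. We may therefore integrate this limit over $u$, which defines $\Lambda_a$.

The measure $\Lambda_a$ is nonzero, locally finite and flat in the lower coefficients. The map $Z\mapsto-Z$ shows that it is symmetric. Under $u\mapsto yu$, the measure $F(u)\,du$ is multiplied by $y^{p(k-K)}$, the top coefficients are multiplied by $y^q$, and the conditional law of $Z$ is unchanged. Its degree of homogeneity is thus $p(k-K)/q=\theta d$. ∎

## Appendix B. Diffuse Limit Theorem Proofs

Take $n_0\ge k+2$ so large that, for $n\ge n_0$, the hull $\mathcal H$ contains the ball $|x|\le1/2$ and, if $k$ is admissible, Lemmas 4–6 apply.

### B.1 Theorem 2 Proof

For $T\ge1$, the determinant formula gives $\mathbb E_\beta e^{-\|\mu\|^2/2T^2}\le T^{k+1}\mathbb E_\beta e^{-\|\mu\|^2/2}$. Summing over dyadic shells, we get

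$$\int_{\|\mu\|>T}(1+\|\mu\|)^{-k-2}\,d\pi\le CT^{-1}\int e^{-\|\mu\|^2/2}\,d\pi.$$

By truncation, it suffices to treat continuous $g$ with $|g|\le Ce^{-\|\mu\|^2/2}$. For these, $s|\mathbb E_\beta g|\le CW$.

In cases (a) and (b) we use the unnormalized node measure $\omega=e^{-|\gamma|^2/2\sigma_1^2}d\gamma$. In these cases every power of $\sigma_1$ is $s^{o(1)}$. Let $k$ be admissible. Lemmas 1(iii), 4 and 5 bound the inner and outer parts of $\omega$ by

$$[\omega_{\rm in}]\le C\int_{|b|\le\ell}h(b)\,t_b^{-\zeta}e^{-b^2/2\sigma_1^2}\,db,\qquad [\omega_{\rm out}]\le C\iint\Phi(b,z)\,e^{-b^2/2\sigma_1^2-|z|^2/4\sigma_1^2}\,dz\,db. \tag{B.1}$$

We used $|w|^2\ge|z|^2/2-1$ for $|w-z|\le1$. For a restriction of $\omega$, only those $b$ and $z$ whose nodes meet the restricted set need be included.

**Case (a).** Here $\zeta\kappa<1$. Put $\mathcal N=s^{-\zeta}e^{\zeta^2\sigma_1^2/2}$. Completing the square gives

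$$t_b^{-\zeta}e^{-b^2/2\sigma_1^2}=\mathcal N\exp\{-(|b|-\zeta\sigma_1^2)^2/2\sigma_1^2\}. \tag{B.2}$$

Hence $[\omega_{\rm in}]\le C\sigma_1\mathcal N$.

Choose $\zeta''\in(\zeta,\zeta']$ with $\zeta''\kappa<1$. On $|z|\le2|b|$ we have $\Phi\le t_b^{-\zeta''}$, and elsewhere $\Phi\le s^{-\zeta'}e^{\zeta|z|/4}$. Thus

$$[\omega_{\rm out}]\le s^{o(1)}\big(s^{-\zeta''}e^{\zeta''^2\sigma_1^2/2}+s^{-\zeta'}e^{\zeta^2\sigma_1^2/16}\big)=O(s^{-c}\mathcal N).$$

By Lemma 1(iii), configurations with an outer node contribute $o(\mathcal N^k)$ to $s\int\mathbb E_\beta g\,d\omega^{\otimes k}$. What remains is

$$I_s=\int H_s(\mathbf b)\prod_je^{-b_j^2/2\sigma_1^2}\,db_j.$$

Suppose first that $\sigma_1$ is fixed, so that $\mathcal N^k$ is a constant times $s^{-\lambda}$. Lemma 6 applies with $t=s$ to almost every $\mathbf b$. Lemma 5 gives $s^\lambda|H_s|\le C\prod_jh(b_j)e^{\zeta|b_j|}$, which is integrable against the Gaussian weight. So $s^\lambda I_s\to\int g\,d\Lambda$, where $\Lambda$ is a mixture of the measures $\Lambda_a$.

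Suppose next that $\sigma_1\to\infty$. Take a compact set outside which $h$ is bounded. By Lemma 5 and (B.2), configurations with a bias in this set contribute $O(\sigma_1^ke^{-\zeta^2\sigma_1^2/2}\mathcal N^k)=o(\mathcal N^k)$. For the other configurations write

$$b_j=\varsigma_j(B+y_j),\qquad \varsigma_j=\pm1,\qquad y_1=0,\qquad B=\zeta\sigma_1^2+\sigma_1v.$$

By (B.2), their contribution to $I_s/(\sigma_1\mathcal N^k)$ is

$$\sum_\varsigma\iint\exp\Big\{-\tfrac12\sum_j(v+y_j/\sigma_1)^2\Big\}\Big(\prod_jt_{b_j}^\zeta\Big)H_s(\mathbf b)\,dv\,dy_2\cdots dy_k,$$

over a domain that eventually contains each $(v,y)$. Lemma 5 bounds the integrand by $Ce^{-v^2/2-c|y|}$.

For fixed $(v,y)$ we have $B\to\infty$, and $t=se^{-B}\to\infty$ because $\zeta\kappa<1$. Lemma 6 applies with

$$a_{0j}=I(\varsigma_j=1),\qquad a_{mj}=(-\varsigma_j)^{m+1}e^{-y_j}.$$

Dominated convergence gives $I_s/(\sigma_1\mathcal N^k)\to\int g\,d\Lambda$, where

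$$\Lambda=\int e^{-kv^2/2}dv\ \sum_\varsigma\int e^{-\zeta\sum_jy_j}\,\Lambda_a\,dy_2\cdots dy_k.$$

This measure does not depend on $\kappa$.

In both situations, the choice $g=e^{-\|\mu\|^2/2}$ shows that the mixture is locally finite. It is therefore a polynomial prior.

**Case (b).** Put $\kappa_s=\sigma_1^2/\ell$ and $y=\ell-|b|$, so that $t_b=e^y$. Use the node measure $\tilde\omega=e^{\ell^2/2\sigma_1^2}\omega$. The factor multiplying $\omega$ is $s^{1/(2\kappa)+o(1)}$, and

$$e^{(\ell^2-b^2)/2\sigma_1^2}=e^{y/\kappa_s-y^2/2\sigma_1^2}\le e^{y/\kappa_s}.$$

Let $E_R=\{|y|\le R,\ |w|\le R\}$. We first show that

$$\lim_{R\to\infty}\limsup_{s\to\infty}\,[\tilde\omega|_{E_R^c}]=0. \tag{B.3}$$

Let $k$ be admissible and $1/\kappa<\zeta$. We apply (B.1) to three regions.

1. Inner nodes outside $E_R$ have $y>R$ once $R\ge1$. They contribute at most $C\int_{y>R}h(b)e^{-(\zeta-1/\kappa_s)y}\,db\le Ce^{-cR}$.

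2. For outer nodes with $|z|\le2|b|$, the integrand is at most $e^{y/\kappa_s}\min\{1,e^{-\zeta'(y+|z|/4)}\}$. For large $s$, the number $1/\kappa_s$ stays in a compact subinterval of $(0,\zeta')$. The integrand therefore has a fixed integrable majorant on $\mathbb R^{p+1}$. The integral of that majorant over $\{|y|>R\text{ or }|z|>R-1\}$ tends to zero.

3. For $|z|>2|b|$, the inequality $\min(1,x)\le x^{1/(\kappa\zeta)}$ gives $\Phi\le s^{-1/\kappa}e^{|z|/(4\kappa)}$. The contribution is at most $s^{(1/2-1+1/16)/\kappa+o(1)}$, which tends to zero.

If instead $k$ is arbitrary and $\kappa>k$, use Lemma 1(iv) with $1/\kappa<\zeta_0<1/k$, together with $S(\gamma)\le(|b|-|w|/2)_+$. On $|w|\le2|b|$ the integrand is at most

$$e^{y/\kappa_s}\min(1,|w|)^{-\zeta_0}\min\{1,e^{-\zeta_0(y+|w|/2)}\},$$

which again has a fixed integrable majorant. The remaining nodes contribute at most $s^{1/(2\kappa)-\zeta_0+o(1)}\to0$. This proves (B.3) in both situations. Since $\tilde\omega(E_R)$ is bounded for fixed $R$, it also shows that $[\tilde\omega]$ is bounded.

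On $E_R$, the density of $\tilde\omega$ converges uniformly to $e^{y/\kappa}$, for each sign of $b$. Let $J=\{j:b_j>0\}$ and $\bar\beta_0=\beta_0+s\sum_{j\in J}Z_j$. When all nodes lie in $E_R$,

$$\mu(x)=\bar\beta_0+\sum_{j\notin J}Z_je^{y_j+w_j\cdot x}-\sum_{j\in J}Z_je^{y_j-w_j\cdot x}+O(|Z|/s),$$

uniformly in $x$. Given $Z$, the density of $\bar\beta_0$ is $s^{-1}\varphi(\bar\beta_0/s-\sum_JZ_j)$. Change the signs of $Z_j$ and $w_j$ for $j\in J$. By dominated convergence, these configurations contribute to $s\int\mathbb E_\beta g\,d\tilde\omega^{\otimes k}$ an amount tending to

$$\sum_J\int_{E_R^k}\mathbb E\Big[\varphi\Big(\sum_{j\in J}Z_j\Big)\int g\Big(\bar\beta_0+\sum_jZ_je^{y_j+w_j\cdot x}\Big)d\bar\beta_0\Big]\prod_je^{y_j/\kappa}\,dy_j\,dw_j.$$

By (B.3) and Lemma 1(iii), we may let $R\to\infty$. The choice $g=e^{-\|\mu\|^2/2}$ shows that the resulting integral converges absolutely. Finally, the substitution $\bar\beta_j=Z_je^{y_j}$ turns $e^{y_j/\kappa}dy_j$ into $|Z_j|^{-1/\kappa}|\bar\beta_j|^{1/\kappa-1}d\bar\beta_j$. This gives a constant multiple of (3.6).

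**Case (c).** Now let $\omega$ be the prior law of a node. For $y\ge0$ put

$$\bar F(y)=\omega(S>y)=2\,\omega\big\{\min_i(b+w\cdot X_i)>y\big\}=\bar F_1(y/\sigma_1),$$

where $\bar F_1$ corresponds to $\sigma_1=1$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $-\log\bar F_1$ is convex. It is nonnegative, and restricting to $|w|\le1$ shows that it is at most $C+y^2$. Its slope at $y$ is therefore at most $C(1+y)$. Hence $\log\bar F$ is Lipschitz on $[0,2\ell]$ with constant

$$\delta_s=C(\sigma_1^{-1}+\ell/\sigma_1^2)\to0.$$

Choose $R=R_s\to\infty$ with $R=o(\ell)$ and $\delta_sR\to0$. Call a node *silent* if $S>\ell+R$. The probability of this event is $(1+o(1))\bar F(\ell)$.

With $\zeta_0=1/(2k)$, we claim that

$$\int_{S\le\ell+R}e^{-\zeta_0(\ell-S)_+}\,d\omega=o(\bar F(\ell)). \tag{B.4}$$

Fix $M$. The range $\ell-M<S\le\ell+R$ has probability $o(\bar F(\ell))$. Summing over unit intervals, the range $0<S\le\ell-M$ contributes at most $Ce^{-\zeta_0M/2}\bar F(\ell)$ for large $s$. The event $S=0$ contributes at most $e^{-\zeta_0\ell}$, whereas $\bar F(\ell)\ge\bar F_1(0)e^{-\delta_s\ell}$. Letting $M\to\infty$ proves (B.4).

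The estimate (B.4) remains true with the extra factor $\min(1,|w|)^{-\zeta_0}$. Indeed, on $|w|\le1$ the density of $w$ is constant up to a bounded factor, and $S$ differs from $|b|$ by at most $C$. Integrating over $w$ therefore removes the factor, at the price of a constant and of replacing $R$ by $R+2C$.

By Lemma 1(iv), the non-silent part of $\omega$ has $[\,\cdot\,]$-value $o(\bar F(\ell))$. The silent part has value at most $\bar F(\ell)$, since $W\le1$. By Lemma 1(iii), configurations with a non-silent node contribute $o(\bar F(\ell)^k)$ to $s\int g\,d\pi$.

Suppose that all nodes are silent. Let $J$ be the set of nodes with $b_j+w_j\cdot x>0$ on $\mathcal H$. By symmetry, $J$ is uniformly distributed. With $\bar\beta_0$ as in case (b), we have $\mu=\bar\beta_0+O(e^{-R}|Z|)$ uniformly on $\mathcal H$. Therefore

$$\frac{s}{\bar F(\ell)^k}\int g\,d\pi\ \longrightarrow\ 2^{-k}\sum_J\mathbb E\,\varphi\Big(\sum_{j\in J}Z_j\Big)\int_{\mathbb R}g(\bar\beta_0)\,d\bar\beta_0.\qquad∎$$

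### B.2 Corollary 3 Proof

Fix $x\in\mathcal X$ and $y\in\mathbb R$. Let $F_{x,y}(\mu)$ be the ALD distribution function at $y$ with location $\mu(x)$. If $\sigma$ is unknown, average it over the conditional posterior of $\sigma$ given $\mu$. That law is inverse gamma, with parameters continuous in $\mu$. So $F_{x,y}$ is bounded and continuous.

Since $n\ge k+2$, both $\mathcal L$ and $F_{x,y}\mathcal L$ are test functions. By Theorem 2, the predictive distribution function $\int F_{x,y}\mathcal L\,d\pi/\int\mathcal L\,d\pi$ converges to the corresponding ratio under $\Lambda$. The limit is a mixture of ALD distribution functions, so it is continuous and strictly increasing in $y$. Hence the $\tau$-quantiles converge. ∎

### B.3 Theorem 1 Proof

Let $F$ be bounded and continuous on $C(\mathcal X)$. For either likelihood in (2.1), $\mathcal L$ is positive, and $\mathcal L$ and $F\mathcal L$ are test functions. Theorem 2 gives $0<\int\mathcal L\,d\Lambda<\infty$ and

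$$\frac{\int F\mathcal L\,d\pi}{\int\mathcal L\,d\pi}\ \longrightarrow\ \frac{\int F\mathcal L\,d\Lambda}{\int\mathcal L\,d\Lambda}.\qquad∎$$
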